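# The Cost of a Failed Step in Chaining

Claude

*Autonomous unpublished manuscript*

Chaining reaches a difficult integral through a sequence of nearby ones, fitting an importance sampler to the pooled draws of each step. We determine the cost of a step when the samplers are $k$-dimensional normals with identity covariance, only the mean is fitted, the integrand is within a constant factor of one of the samplers, and the batch size and starting distance are polynomially bounded in $k$. If the batch size exceeds an explicit threshold by a factor $k^\varepsilon$, one batch suffices. If it falls short by such a factor, the number of draws required is $\exp\{k/6+o_P(k)\}$, even when the initial sampler is optimal. For a normal integrand and an optimal start, the cost jumps from linear to exponential at a batch size between $0.62k$ and $0.65k$.

## 1. Introduction

Suppose that a positive function $f$ on $\mathbb R^k$ is to be integrated by importance sampling, and that the sampler must be learned during the computation. Evans (1991), Section 2, draws batches of $N$ points and, after each batch, refits the sampler to moments estimated from all the weighted points so far. To supply a good start, he embeds the problem in a chain of problems, each begun from the fit to its predecessor. He reports that too long a step reveals itself through estimates which hardly fluctuate. His theorems concern the exact intermediate distributions. They leave open how long a step may be, and how long a failed step takes to recover.

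We answer both questions for the normal densities $I_\mu$ with mean $\mu$ and identity covariance, the family used in the first part of Evans's example. Batch $n$ consists of independent draws $x_i$ from $I_{\mu_{n-1}}$, indexed by $\mathscr B_n=\{(n-1)N+1,\dots,nN\}$, and

$$w_i=\frac{f(x_i)}{I_{\mu_{n-1}}(x_i)},\qquad S_n=\sum_{i\le nN}w_i,\qquad \mu_n=\frac1{S_n}\sum_{i\le nN}w_ix_i. \tag{1}$$

We consider the favourable case in which some member of the family has weights bounded above and below. After translating and normalizing, this means

$$\int f=1,\qquad \kappa^{-1}\le f/I_0\le\kappa, \tag{2}$$

with $\kappa$ independent of $k$. Let $m$ be the mean of $f$ and put $R=|\mu_0|$. For a fixed tolerance $\delta\in(0,1]$, the cost of the step is

$$T=N\inf\{n\ge1:\ |\mu_j-m|\le\delta\text{ for all }j\ge n\}.$$

The critical batch size turns out to be

$$N_*=\begin{cases}k\,e^{R^2},&R^2\le\log k,\\[2pt] \exp\{\tfrac12(R+\sqrt{\log k})^2\},&R^2\ge\log k.\end{cases} \tag{3}$$

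For $N$ and $R$ bounded by a power of $k$, and any fixed $\varepsilon>0$, we prove that

$$\begin{aligned}N\ge k^{\varepsilon}N_*&\quad\text{implies}\quad P(T=N)\to1,\\ N\le k^{-\varepsilon}N_*&\quad\text{implies}\quad k^{-1}\log T\to\tfrac16\ \text{ in probability}.\end{aligned} \tag{4}$$

Thus adaptation has polynomial cost only when the first batch is nearly large enough to do the work alone. The exponent $1/6$ does not depend on $f$, on the start or on the batch size. For example, take $f=I_0$, $\mu_0=0$ and $N\le k^{1-\varepsilon}$. The initial sampler is then exact, and without adaptation $O(k)$ draws would locate the mean. With adaptation, $e^{k/6+o_P(k)}$ draws are needed.

The closest earlier results are of two kinds. In fixed dimension, Oh and Berger (1992) prove consistency of pooled adaptive importance sampling. Delyon and Portier (2018) show, under compactness and moment conditions, that it has the same asymptotic variance as the limiting sampler, whatever the batch sizes. By (4), the wait for such a limiting regime can be exponentially long.

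In high dimension, the known bounds concern one sampler or finitely many updates. Bengtsson, Bickel and Li (2008) describe the collapse of weights, and Chatterjee and Diaconis (2018) find the sample size needed by a fixed sampler. Beh, Shadmi and Simatos (2025) show that polynomial sample sizes can suffice for cross-entropy updates, and Beh, Morio and Simatos (2025) find a phase transition for a single weighted covariance estimate. The calculation leading to (3) is of this kind, and its two regimes are familiar from sums of random exponentials; see Ben Arous, Bogachev and Molchanov (2005). Our contribution is the analysis of the exponentially many dependent updates that follow. We know of no earlier bounds, upper or lower, on the recovery time of (1) in high dimension.

The exponent has a simple explanation. At a large distance $r$ from the origin, a weight of order one occurs about once in $e^{r^2/8}$ draws. The point carrying it lies halfway to the origin in the radial direction, but has squared length about $k$ in the other directions. If that point dominates the pool, $r^2$ is replaced by $k+r^2/4$. The fixed point of this map is $4k/3$, where the waiting time is $e^{k/6}$.

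Section 2 collects estimates for the recursion. Section 3 proves the upper bounds in (4), and Section 4 proves the lower bound. In Section 5 we return to chaining and locate the transition exactly in an example.

## 2. Adaptive importance sampling by matching means

Throughout, $\kappa$, $\delta$ and $A$ are fixed and $k\to\infty$. The measurable function $f$, the start $\mu_0$ and the batch size $N$ may depend on $k$, subject to (2) and

$$N\le k^A,\qquad R\le k^A.$$

By (2), $|m|\le\kappa$. We write "whp" for "with probability tending to one," and "polynomial" for "bounded by a fixed power of $k$." The letters $c,C$ denote positive constants independent of $k$, and inequalities are asserted for large $k$.

Put $r_n=|\mu_n|$ and $S_0=0$. For $i\in\mathscr B_n$, let $r=r_{n-1}$, write $\mu_{n-1}=r\mathbf e$ with $|\mathbf e|=1$, and decompose

$$Z_i=x_i-\mu_{n-1}=-\xi_i\mathbf e+Y_i,\qquad Y_i\perp\mathbf e.$$

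Given the earlier batches, the $\xi_i$ and $Y_i$ are independent and standard normal in dimensions $1$ and $k-1$. Define

$$v_i=\frac{I_0(x_i)}{I_{\mu_{n-1}}(x_i)}=e^{r\xi_i-r^2/2},\qquad p_i=\frac{w_i}{S_n},\qquad V_n=\sum_{\mathscr B_n}v_i,\qquad P_n=\sum_{\mathscr B_n}p_i.$$

Then $v_i/\kappa\le w_i\le\kappa v_i$, and (1) gives

$$\mu_n=\mu_{n-1}+\sum_{\mathscr B_n}p_iZ_i, \tag{5}$$

$$r_n^2=\Big((1-P_n)r+\sum_{\mathscr B_n}p_i(r-\xi_i)\Big)^2+\Big|\sum_{\mathscr B_n}p_iY_i\Big|^2. \tag{6}$$

Since $r-\xi_i=r/2-(\log v_i)/r$ for $r>0$, it follows that

$$S_nr_n\ge S_{n-1}r_{n-1}\quad\text{if }\ \log v_i\le r_{n-1}^2/2\ \text{ for all }i\in\mathscr B_n. \tag{7}$$

For one draw made at distance $r$, let $G(s)=P(v>s)$ and $H(s)=E[v;\,v\le s]$. Note that $G(1)\le E\sqrt v=e^{-r^2/8}$.

**LEMMA 1.** *Let $u\ge1$.*

(i) *If $s\ge1$, then $G(us)\le u^{-1/2}G(s)$. If $s\le1$, then $H(s/u)\le u^{-1/2}H(s)$.*

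(ii) *If $r\ge1$, $B\ge0$ and $\log(us)\le Br^2$, then $G(us)\ge u^{-\beta}G(s)$, where $\beta=e^{B+1}$.*

(iii) *If $r\ge1$ and $\log s\le r^2/4$, then $H(s)\le16sG(s)$.*

**PROOF.** Part (i) is trivial when $r=0$. For $r>0$, the density $g$ of $\log v$ satisfies

$$g(t+y)/g(t)=\exp\{-(\tfrac12+t/r^2)y-y^2/(2r^2)\}.$$

This is at most $e^{-y/2}$ when $ty\ge0$, and translating the integrals for $G$ and $H$ gives (i). If $r\ge1$ and $t\le Br^2$, integration over $0\le y\le1$ gives $g(t)\le\beta G(e^t)$. This bounds the derivative of $-\log G(e^t)$ and proves (ii). Finally, for $t=\log s\le r^2/4$,

$$H(s)=s\int_{-\infty}^0e^yg(t+y)\,dy\le4sg(t)\le4e^{5/4}sG(s).\qquad\square$$

The next lemma describes the wait for a large weight while the sampler keeps changing.

**LEMMA 2.** *Condition on the past at a stopping time $n$. Let $s>0$ and $u,\rho,\lambda\ge1$, with $\log(us)\le\rho^2/4$. Halt the algorithm at the first $n'\ge n$ with $r_{n'}<\rho$. Call the first draw after batch $n$ with $v_i>s$, if there is one, the leader.*

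(i) *With probability at least $1-e^{-\lambda/32}$, the $v_i$ drawn after batch $n$ and before the leader (all of them, if there is no leader) total at most $\lambda s$.*

(ii) *The probability that there is a leader and it has $v_i\le us$ is at most $1-u^{-4}$.*

(iii) *If $s\ge1$, the probability that there is a leader and it has $v_i>\lambda s$ is at most $\lambda^{-1/2}$.*

**PROOF.** By Lemma 1(iii),

$$E[e^{v/(32s)};\,v\le s]\le1-G(s)+H(s)/(16s)\le1.$$

The running product of the factors $e^{v_i/(32s)}\mathbf 1\{v_i\le s\}$ is therefore a nonnegative supermartingale, and its maximal inequality gives (i). For (ii) and (iii), Lemma 1 bounds the conditional probability that draw $i$ is a leader of the stated kind by the stated constant times the conditional probability that it is the leader. Sum over $i$. $\square$

Among exponentially many draws, some are far from typical. We show that these carry little weight. Put $K=k^{2/3}$. Call a batch *regular* if all its draws satisfy

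$$\big||Y_i|^2-k\big|\le K,\qquad |Y_i\cdot Y_j|\le|Y_i|\log k\quad(j\ne i).$$

Call a draw $i\in\mathscr B_n$ *exceptional* if its batch is not regular or if $v_i<e^{-K}\min(S_n,1)$. Let $\bar\nu=\inf\{n:S_n\ge e^k\}$ and $\omega=\exp(-\frac14\log^2k)$.

**LEMMA 3.** *Whp, $|\log S_1|$ and $\sum_{n\le\bar\nu}P_n$ are polynomial, the $p_i$ of the exceptional draws in batches $n\le\bar\nu$ total at most $\omega$, and*

$$\Big|\sum_{j\in\mathscr B_n}p_jY_j\Big|\ge p_i\sqrt{k-K}-\log k\qquad(i\in\mathscr B_n,\ n\le\bar\nu). \tag{8}$$

**PROOF.** Write $x^-=\max(-x,0)$. We have $ES_1=N$ and $E(\log S_1)^-\le\log\kappa+R^2/2+R$. Also $P_n\le\min\{1,\log(S_n/S_{n-1})\}$, so

$$\sum_{n\le\bar\nu}P_n\le2+k+(\log S_1)^-.$$

This sum has polynomial expectation, and the first assertion follows.

Given the earlier batches, batch $n$ is irregular with probability at most $\exp(-\frac13\log^2k)$, by normal and chi-squared tail bounds. This event is independent of $V_n$, and $P_n$ is within a factor $\kappa$ of $V_n/(S_{n-1}+V_n)$. Irregular batches thus account for at most a fraction $\kappa^2\exp(-\frac13\log^2k)$ of the conditional expectation of $P_n$.

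Next condition also on the draws of batch $n$ other than $i$. Put $S'=S_n-w_i$ and $s=\min(S',1)$. The event $v_i<e^{-K}\min(S_n,1)$ implies $v_i<2e^{-K}s$, and so is impossible if $S'=0$. Otherwise it contributes at most $\kappa H(2e^{-K}s)/S'$ to the expectation of $p_i$, while the whole expectation is at least $H(s)/(2\kappa S')$. By Lemma 1(i), the fraction is at most $3\kappa^2e^{-K/2}$.

The event $\{n\le\bar\nu\}$ is determined before batch $n$. Summing over $n$ and using Markov's inequality gives the bound $\omega$. On that event, a draw with $p_i>\omega$ lies in a regular batch, and projecting onto $Y_i/|Y_i|$ gives (8). If $p_i\le\omega$, the right side of (8) is negative. $\square$

Finally, a sufficiently heavy pool is stable.

**LEMMA 4.** *Condition on the past at a stopping time $n\ge1$ at which $S_n=s$ and $|\mu_n-m|\le\rho$. Let $0<\eta\le1/2$. With probability at least $1-Cke^{5\rho^2}/(\eta^2s)$, where $C=C(\kappa)$, we have for all $l\ge0$*

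$$S_{n+l}\ge\frac{s+lN}2,\qquad|\mu_{n+l}-m|\le\frac{2\rho s}{s+lN}+2\eta.$$

**PROOF.** Let $X_j$ be the sum of the vectors $(w_i-1,\,w_i(x_i-m))$ over the next $j$ draws, stopped when the fitted mean is first farther than $2\rho+1$ from $m$. This is a martingale. Since $I_0^2/I_\mu=e^{|\mu|^2}I_{-\mu}$, its increments have second moment at most

$$\kappa^2e^{|\mu|^2}(1+k+|\mu+m|^2)\le Cke^{5\rho^2}.$$

The inequality of Chow (1960) states that $P(\sup_jc_jU_j>t)\le t^{-1}\sum_jc_jE(U_j-U_{j-1})$ for a nonnegative submartingale with $U_0=0$ and positive nonincreasing $c_j$. Take $U_j=|X_j|^2$ and $c_j=(s+j)^{-2}$. With the stated probability, $|X_j|\le\eta(s+j)$ for all $j$. Both conclusions then hold up to and including the time of stopping, and the second shows that stopping never occurs. $\square$

## 3. Upper bounds for the cost of a step

We shall use the representation

$$\log N_*=\min_{1<p\le2}\Big\{\frac{p}{2(p-1)}\log k+\frac p2R^2\Big\}, \tag{9}$$

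in which the minimum is attained at $p-1=\min(1,\sqrt{\log k}/R)$.

**THEOREM 5.** *Assume (2) and $N,R\le k^A$. If $N\ge k^\varepsilon N_*$ for a fixed $\varepsilon>0$, then $T=N$ whp.*

**PROOF.** For independent vectors $X_i$ and $1\le p\le2$, symmetrization gives

$$E\Big|\sum(X_i-EX_i)\Big|^p\le2^pE\Big(\sum|X_i|^2\Big)^{p/2}\le2^p\sum E|X_i|^p.$$

Apply this to $X_i=w_i(1,x_i-m)$, using $I_0^pI_\mu^{1-p}=e^{p(p-1)|\mu|^2/2}I_{(1-p)\mu}$. We obtain

$$E\Big|\frac{S_1}N(1,\mu_1-m)-(1,0)\Big|^p\le CN^{1-p}(k+R^2)^{p/2}e^{p(p-1)R^2/2}. \tag{10}$$

The hypotheses imply $R^2\le2A\log k$, so the minimizing $p$ in (9) is bounded away from $1$. For this $p$, the bound in (10) is at most $C(N_*/N)^{p-1}\to0$. Thus $S_1/N\to1$ and $|\mu_1-m|\to0$ in probability. Since $N\ge k^{1+\varepsilon}$, Lemma 4 with $\rho=\eta=\delta/4$ completes the proof. $\square$

The next bound requires no relation between $N$ and $R$.

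**THEOREM 6.** *Assume (2) and $N,R\le k^A$. For every fixed $\gamma>0$, whp $T\le e^{(1/6+3\gamma)k}$ and $S_n\to\infty$ as $n\to\infty$.*

**PROOF.** We may take $\gamma\le1/10$. Put

$$L_n=\log S_n,\qquad\nu=\inf\{n:L_n\ge\gamma k\},\qquad M=e^{(1/6+2\gamma)k},\qquad D=(\tfrac43+5\gamma)k\le2k.$$

By a union bound, whp every draw $i\le M$ has $\xi_i^2\le2\log M$ and $|Z_i|\le3\sqrt k$. We use these bounds and those of Lemma 3 for pathwise estimates. Probabilities are always computed under the original law.

*Step 1: a bound on the distance.* We claim that

$$r_n^2\le D+2L_n^-\qquad(1\le n\le\min(\nu,M/N)). \tag{11}$$

By (5) and Lemma 3, all the $|x_i|$ in these batches are polynomial. A nonexceptional draw in batch $j\le n$ satisfies

$$|x_i|^2=\xi_i^2+|Y_i|^2-2\log v_i\le(\tfrac43+4\gamma)k+3K+2L_n^-+2\log(S_n/S_j).$$

By convexity, $r_n^2\le\sum_{i\le nN}(w_i/S_n)|x_i|^2$. The exceptional draws contribute $o(1)$ to this sum, because $w_i/S_n\le p_i$. The claim now follows from

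$$\sum_{j\le n}\frac{S_j-S_{j-1}}{S_n}\log\frac{S_n}{S_j}\le\int_0^1\log\frac1x\,dx=1.$$

*Step 2: whp $\nu N\le M$.* Call batch $n+1$ a success if its first draw has $v_i\ge\min(S_n,1)$. This is certain if $r_n=0$. Otherwise it means

$$\xi_i\ge(r_n^2-2L_n^-)/(2r_n).$$

When the inequality in (11) holds, the right side is at most $\min\{r_n/2,\,D/(2r_n)\}\le\sqrt D/2$. The conditional probability of success is then at least $e^{-D/8}/k$. By comparison with Bernoulli trials, whp either $\nu\le M/N$ or the first $M/N$ batches contain at least $e^{5\gamma k/4}$ successes.

A success multiplies $S_n$ by at least $1+1/\kappa$ if $S_n<1$, and adds at least $1/\kappa$ otherwise. Hence $CL_1^-+\kappa e^{\gamma k}+2$ successes suffice to reach $\nu$, and the assertion follows.

*Step 3: the pool grows by polynomial factors.* At most $Ck$ batches $n\le\nu$ can contain a draw with $v_i>\max(S_{n-1},1)$. By Lemma 1(i), the expected number of draws in batches $n\le\nu$ with $v_i>k^4N^2\max(S_{n-1},1)$ is therefore at most $C/k$. So whp

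$$L_n\le\max(L_{n-1},0)+C\log k\qquad(n\le\nu). \tag{12}$$

*Step 4: a visit to the stable region.* We show that whp some $n<\nu$ has

$$\gamma k/2\le L_n<\gamma k,\qquad r_n^2\le\gamma k/20. \tag{13}$$

Call batch $n$ *active* if $\gamma k/2\le L_{n-1}<\gamma k$ and $r_{n-1}^2>\gamma k/20$. Put $\eta=\gamma/(1350\kappa)$ and $s=\eta S_{n-1}$. Call an active batch *notable* if $V_n>s$, and *large* if $V_n>3s$.

In an active batch, $G(1)\le e^{-\gamma k/160}$, $s>2N$, and Lemma 1(ii) applies with $B=20$. If $V_n>s$, then either some $v_i$ exceeds $s/2$, or one exceeds $s/N$ and another exceeds $1$. Thus, conditionally on the past,

$$P(V_n>s)\le NG(s/2)+N^2G(s/N)G(1)\le CNG(s).$$

On the other hand, by Lemma 1(i),

$$P(s<V_n\le3s)\ge N\{G(s)-G(2s)\}\{1-G(1)\}^{N-1}\ge cNG(s).$$

Summing as in Lemma 2, the conditional probability that a next notable batch exists and is large is at most $1-c$. Consequently, for any fixed $q$, the following event has probability tending to zero:

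$$\text{there are at least }\sqrt k\text{ notable batches, and any }q\text{ successive ones include a large one.} \tag{14}$$

Now consider an active batch which is not large, so that $P_n\le3\kappa\eta$. Its nonexceptional draws have $r_{n-1}\xi_i\ge r_{n-1}^2/2-K\ge\gamma k/50$. By (11), all its draws have $|r_{n-1}\xi_i|\le5k$. If $P_n'$ is the sum of its exceptional $p_i$, then (5) gives

$$r_n^2-r_{n-1}^2\le-\frac{\gamma k}{25}P_n+9kP_n^2+11kP_n'\le-\frac{\gamma k}{50}P_n+11kP_n'.$$

A run of consecutive batches of this kind starts with $r^2\le2k$, so it has $\sum P_n\le101/\gamma$. It therefore raises $L_n$ by at most $202/\gamma$. Since a notable batch has $P_n\ge\eta/(2\kappa)$, the run contains fewer than $q$ notable batches, for some $q=q(\gamma,\kappa)$.

If (13) never holds, every batch after $L_n$ first reaches $\gamma k/2$, up to and including $\nu$, is active. By (12) and the preceding paragraph, at least $ck/\log k$ of these batches are large, and (14) occurs. This proves that (13) holds for some $n$, whp.

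At the first such $n$, apply Lemma 4 with $\rho=\sqrt{\gamma k/20}+\kappa$ and with $\delta/4$ as its parameter $\eta$. The failure probability is at most $e^{-\gamma k/4+o(k)}$. Hence whp $S_n\to\infty$ and

$$T\le M+4\rho e^{\gamma k}/\delta+N\le e^{(1/6+3\gamma)k}.\qquad\square$$

## 4. A matching lower bound

We first show that a batch size below the threshold leads, after one batch, to a state satisfying

$$r_n\ge k^{2b},\qquad-k^B\le\log S_n\le B\log k, \tag{15}$$

where $b\in(0,1/4)$ and $B$ are constants. We then show that recovery from any such state is slow.

**LEMMA 7.** *Suppose $N\le k^{-\varepsilon}N_*$. Every sequence of dimensions has a subsequence along which (15) holds whp at $n=1$, for some $b$ and $B$.*

**PROOF.** The bounds on $S_1$ follow from Lemma 3 and $ES_1=N$. Pass to a subsequence on which $\log N/\log k\to a^2/2$, with $a\ge0$, and $R/\sqrt{\log k}\to\rho\in[0,\infty]$. With sums over the first batch, put

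$$Q=\sum v_i^2\Big/\Big(\sum v_i\Big)^2.$$

We claim that whp $Q\ge k^{-1+c}$. If $a=0$, this follows from $Q\ge1/N$, so let $a>0$. For fixed $\xi_i$, convexity of $R\mapsto\log\sum e^{R\xi_i}$ shows that $Q$ is nondecreasing in $R$. The case $\rho>a$ therefore reduces to $\rho=a$, where we shall not use the hypothesis on $N$.

For $0\le t<a$, whp $k^{(a^2-t^2)/2+o(1)}$ draws have $\xi_i\ge t\sqrt{\log k}$. Also $\sum v_i\le N\log k$ whp. Hence

$$Q\ge k^{\psi(t)+o(1)},\qquad\psi(t)=-\tfrac12a^2-\tfrac12t^2+2\rho t-\rho^2.$$

If $2\rho<a$, then $\psi(2\rho)=\rho^2-a^2/2$, which exceeds $-1$ by the hypothesis and (9) with $p=2$. If $a/2\le\rho\le a$, then $\psi(t)\to-(a-\rho)^2$ as $t\uparrow a$. This limit exceeds $-1$, trivially when $\rho=a$ and by (9) with $p=a/\rho$ otherwise. The claim follows.

Condition now on the $\xi_i$, and put $X_i=w_iY_i-E(w_iY_i)$. These vectors are independent. We have $|E(w_iY_i)|\le\kappa v_i$, and the covariance matrix of $X_i$ has operator norm at most $\kappa^2v_i^2$. Whp all $|Y_i|^2\ge k/2$, and then $\sum|X_i|^2\ge ck\sum v_i^2$. The sum $\sum_{i\ne j}X_i\cdot X_j$ has mean zero and variance at most $2\kappa^4k(\sum v_i^2)^2$. Thus whp $|\sum X_i|^2\ge ck\sum v_i^2$, and (6) gives $r_1\ge c\sqrt{kQ}-1$. $\square$

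**LEMMA 8.** *Fix $b\in(0,1/4)$, $B>0$ and $\gamma\in(0,1/6)$. Let $n_0$ be the first $n\ge1$ satisfying (15). Whp, either $n_0=\infty$ or both of the following hold.*

(i) *For $n_0\le n\le n_0+e^{(1/6-\gamma)k}/N$, we have $r_n\ge k^b$ and $S_n\le\exp(2\log^2k)$.*

(ii) *There is a stretch of at least $e^{(1/6-\gamma)k}$ draws which starts with $r_n^2\ge(4/3-\gamma)k$ and during which the fitted mean travels at most $e^{-\gamma k}$.*

**PROOF.** We work on $\{n_0<\infty\}$. Put $\lambda=\log^2k$ and $\Lambda=e^\lambda$. Let $\tau$ be the first batch after $n_0$ containing a draw with $v_i>\Lambda$, and let $\sigma$ be the first $n>n_0$ with $r_n<k^b$.

*Step 1: whp $\tau\le\sigma$, $\tau<\infty$, and $S_n\le\Lambda^2$ for $n<\tau$.* Consider finite $n$ with $n_0\le n\le\sigma$ and $n<\tau$. By (7), $S_nr_n$ is nondecreasing in this range. Put

$$\bar v_n=\max\big(S_{n_0},\ \max\{v_i:n_0N<i\le nN\}\big).$$

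Apply Lemma 2(i), with $\rho=k^b$ and $u=1$, at all the levels $s=2^jS_{n_0}\le2\Lambda$, $j\ge0$. There are polynomially many levels, and each bound fails with probability at most $e^{-\lambda/32}$. Choosing a level between $\bar v_n$ and $2\bar v_n$, we find that whp, for all $n$ in the range,

$$S_n\le3\kappa\lambda\bar v_n\le\Lambda^2.$$

In particular $n<\bar\nu$. If $\bar v_n=S_{n_0}$, monotonicity gives $r_n\ge k^{2b}/(3\kappa\lambda)>k^b$. Otherwise $\bar v_n=v_i$ for a draw in some batch $n'$ with $n_0<n'\le n$. Then (6) and (8) give

$$r_n\ge\frac{S_{n'}r_{n'}}{S_n}\ge\frac{\sqrt{k-K}}{3\kappa^2\lambda}-\log k>k^b.$$

So $\sigma<\tau$ is impossible. Since $S_n\to\infty$ whp by Theorem 6, $\tau$ is finite whp.

*Step 2: whp some $n$ with $n_0\le n<\tau$ has $S_n\ge1$ and $r_n^2\ge(4/3-\gamma)k$.* Fix a small $\eta>0$ and an integer $J$, and halt the algorithm at $\sigma$. Put $t_0=n_0$ and $s_0=kN$. Stage $j$ begins after batch $t_j$. Its leader is its first draw with $v_i>s_j$, and it ends with the batch $t_{j+1}$ containing the leader. Set $s_{j+1}=\eta^2S_{t_{j+1}}$. For large $k$, every $s_j$ is at least $N$.

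The probability that a draw following the leader in its batch has $v_i>1$ is at most $N\exp(-k^{2b}/8)$. Together with Lemma 2(i) and (iii), this shows that whp the $v_i$ of a stage with $s_j\le\Lambda$ total at most $3ks_j$. By induction, whp all the $s_j$ and $v_i$ of stages $0,\dots,J$ are polynomial. In view of Step 1, these stages are then completed before $\tau$.

Say that a stage $j\ge1$ with $s_j\le\Lambda$ *fails* if one of the following occurs:

- the $v_i$ before its leader total more than $s_j/\eta$;
- its leader has $v_i\le s_j/\eta^3$;
- a later draw in the leader's batch has $v_i>1$.

By Lemma 2, for small $\eta$ the conditional probability of failure is at most

$$e^{-1/(32\eta)}+1-\eta^{12}+o(1)\le1-\eta^{12}/2.$$

Suppose such a stage is completed before $\tau$ and does not fail. Its leader has weight at least $S_{t_j}/(\kappa\eta)$, and its other draws have total weight at most $2\kappa\eta S_{t_j}$. Hence the leader has $p_i\ge1-C\eta$, with $C$ depending only on $\kappa$. By (7), it is drawn at a distance $r\ge r_{t_j}/(1+\kappa\eta)$. It satisfies

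$$r-\xi_i\ge r/2-\lambda/r=(\tfrac12-o(1))r.$$

All the other radial terms in (6) are nonnegative. Using (8) for the last term in (6), we obtain

$$r_{t_{j+1}}^2\ge(1-C\eta)\big(k+\tfrac14r_{t_j}^2\big). \tag{16}$$

Choose $\eta$ so small and $q$ so large that $q$ successive applications of (16) give $r^2\ge(4/3-\gamma)k$. The probability that every $q$ successive stages among $1,\dots,J$ include a failure is at most

$$\{1-(\eta^{12}/2)^q\}^{\lfloor J/q\rfloor}.$$

Letting $k\to\infty$ and then $J\to\infty$ proves the assertion.

*Step 3: the estimate freezes.* Let $n_1$ be the first $n\ge n_0$ with $S_n\ge1$ and $r_n^2\ge(4/3-\gamma)k$. Follow the next $\lceil e^{(1/6-\gamma)k}/N\rceil$ batches, stopping early if $r_n^2<(4/3-2\gamma)k$. Each draw so followed satisfies, conditionally on the past,

$$E\sqrt{v_i(1+|Z_i|)}\le e^{-r^2/8}(1+\sqrt k+r/2)^{1/2}\le k\,e^{-(1/6-\gamma/4)k}.$$

The sum of these square roots has expectation at most $2ke^{-3\gamma k/4}$, so whp it is at most $e^{-2\gamma k/3}$. Squaring gives

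$$\sum v_i(1+|Z_i|)\le e^{-4\gamma k/3}.$$

By (5) and $S_{n_1}\ge1$, the mean travels at most $e^{-\gamma k}$. Early stopping therefore does not occur, and (ii) holds. None of these batches is $\tau$, so Step 1 gives (i). $\square$

We now have the main result.

**THEOREM 9.** *Assume (2) and $N,R\le k^A$. If $N\le k^{-\varepsilon}N_*$ for a fixed $\varepsilon>0$, then*

$$\frac{\log T}{k}\to\frac16\quad\text{in probability}.$$

*Moreover, for each fixed $\gamma\in(0,1/6)$, the following hold whp.*

(i) *For every $n\ge1$ with $nN\le e^{(1/6-\gamma)k}$, we have $|\mu_n-m|>1$ and $S_n\le\exp(2\log^2k)$.*

(ii) *During some stretch of at least $e^{(1/6-\gamma)k}$ draws, the fitted mean travels at most $e^{-\gamma k}$ while remaining farther than $\sqrt k$ from $m$.*

**PROOF.** By Lemmas 7 and 8 and $|m|\le\kappa$, every sequence of dimensions has a subsequence along which (i) and (ii) hold whp. They therefore hold whp along the whole sequence. Part (i) gives the lower bound on $T$, and Theorem 6 gives the upper bound. $\square$

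Part (i) shows that the failure affects the integral as well as the mean. The estimate $S_n/(nN)$ is unbiased for $\int f=1$, yet whp it is exponentially small after $e^{ck}$ draws, for every fixed $c\in(0,1/6)$. Part (ii) is a rigorous form of the symptom reported by Evans.

## 5. Comments on chaining and an example

Theorems 5 and 9 determine the longest usable step. Let $N=k^{a+o(1)}$ with $a>1$, and let $R=(\rho+o(1))\sqrt{\log k}$. Put

$$\rho_*(a)=\begin{cases}\sqrt{a-1},&1<a\le2,\\ \sqrt{2a}-1,&a\ge2.\end{cases}$$

The step whp takes one batch if $\rho<\rho_*(a)$, and it takes $e^{k/6+o_P(k)}$ draws if $\rho>\rho_*(a)$.

The theorems also show that chaining gives an exponential saving. We use the members of Evans's family $f^{1/t}I_{\mu_0}^{1/u}$ with $1/t+1/u=1$.

**COROLLARY 10.** *Let $f=I_0$, $\log k\le R\le k^A$, $N\le k^A$ and $N/(kR)\to\infty$. Without chaining, $T=e^{k/6+o_P(k)}$. Put $J=\lceil R\rceil$, and fit the mean successively to $f^{j/J}I_{\mu_0}^{1-j/J}$, $j=1,\dots,J$, using one fresh batch each time. Then whp the final mean is within $\delta$ of $m$, after $NJ$ draws.*

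**PROOF.** Since $N_*\ge e^{R^2/2}$, Theorem 9 gives the first assertion. The $j$th integrand is proportional to $I_{(1-j/J)\mu_0}$. If one step ends within $\delta$ of its target, the next starts within $2$ of its own. By (10) with $p=2$, that step ends farther than $\delta$ from its target with probability $O(k/N)$. Sum over the $J$ steps. $\square$

For a normal integrand and a fixed starting distance, the factor $k^\varepsilon$ in (4) can be removed. Given $\theta>0$, define

$$y_0=R^2,\qquad y_n=\frac1{\theta n^2}\sum_{j=0}^{n-1}e^{y_j}, \tag{17}$$

and let $\theta_c(R)$ be the infimum of those $\theta$ for which this sequence is bounded.

**THEOREM 11.** *Let $f=I_0$, let $R$ be fixed, and suppose $N/k\to\theta\in(0,\infty)$.*

(i) *We have $0<\theta_c(R)<\infty$ and $0.62\le\theta_c(0)\le0.65$.*

(ii) *If $\theta>\theta_c(R)$, then $T=O_P(k)$.*

(iii) *If $\theta<\theta_c(R)$, then $k^{-1}\log T\to1/6$ in probability.*

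**PROOF.** (i) Each $y_n$ is nonincreasing in $\theta$, and a bounded solution of (17) tends to zero. We have

$$(n+1)^2y_{n+1}=n^2y_n+e^{y_n}/\theta.$$

Thus $y_{n+1}\le y_n$ exactly when $e^{y_n}\le\theta(2n+1)y_n$. In that case, induction gives $y_j\le y_n$ for all $j\ge n$. In the other direction, if $\theta\le1$, $n\ge3$ and $y_n\ge2n$, then

$$y_{n+1}\ge e^{2n}/(n+1)^2\ge2(n+1),$$

so the sequence is unbounded.

Small $\theta$ gives $y_3\ge6$, while $\theta\ge\max(e,e^{R^2})$ gives $y_n\le1$ for all $n\ge1$. Hence $0<\theta_c(R)<\infty$. For $R=0$, the two criteria apply to the following values, rounded to two decimals.

| $\theta$ | $y_1$ | $y_2$ | $y_3$ | $y_4$ | $y_5$ | $y_6$ |
|---|---|---|---|---|---|---|
| 0.65 | 1.54 | 2.18 | 2.47 | 2.53 | 2.39 | 2.13 |
| 0.62 | 1.61 | 2.43 | 3.11 | 4.00 | 6.08 | 23.85 |

(ii) Here $w_i=v_i$. Given the $\xi_i$ of a batch, $|\sum v_iY_i|^2/\sum v_i^2$ is chi-squared with $k-1$ degrees of freedom. The variables $v$, $v(r-\xi)$ and $v^2$ have means $1$, $0$ and $e^{r^2}$, and their variances are bounded when $r$ is bounded. Induction in (6) therefore gives, for every $\theta$ and each fixed $n\ge1$,

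$$S_n/(nN)\to1,\qquad r_n^2\to y_n\qquad\text{in probability}. \tag{18}$$

If $\theta>\theta_c(R)$, then $y_n\to0$. For all large fixed $n$, Lemma 4 with $\rho=\eta=\delta/4$ yields $\limsup_kP(T>nN)\le C/n$.

(iii) Take $\theta<\theta'<\theta_c(R)$, and let $y_n'$ correspond to $\theta'$. This sequence is unbounded, so by the proof of (i) it is strictly increasing and

$$e^{y_n'}>\theta'(2n+1)y_n'\ge n$$

for large $n$. By (17), $y_n\ge(\theta'/\theta)y_n'\ge(\theta'/\theta)\log n$ for large $n$. Substituting this in (17) gives $y_n\ge cn^{\theta'/\theta-1}$.

For any sufficiently large fixed $n_*$, (18) now shows that whp $r_{n_*}^2\ge100\log n_*$ and $S_{n_*}\ge N$. Since $ES_n=nN$, with probability at least $1-2/n_*$ we also have $S_n\le n^3N$ for all $n\ge n_*$. We exclude the complementary event.

Suppose $n\ge n_*$ and $100\log n\le r_n^2\le4\log k$, and write $r=r_n$. The number of draws in the next batch with $\xi_i\ge0.7r$ is binomial, with mean at least

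$$cNr^{-1}e^{-0.245r^2}\ge k^{0.01}.$$

Each such draw has $v_i^2\ge e^{0.4r^2}$. Outside an event of conditional probability $O(k^{-0.01})$, we therefore have $|\sum v_iY_i|^2\ge ckNe^{r^2/7}$. By (6),

$$r_{n+1}^2\ge c(n+1)^{-6}e^{r^2/7}\ge2r^2,$$

provided $n_*$ was chosen large enough. After $O(\log\log k)$ batches we thus reach, whp, a state with $r_n^2>4\log k$ and $N\le S_n\le k\log k$.

From this state apply Lemma 2 with $s=k^{4/5}$, $u=1$, $\rho^2=3.2\log k$ and $\lambda=\log k$. Whp the draws before the leader have total weight $o(N)$. By (7), the algorithm is then not halted before the leader, and a leader exists because $S_n\to\infty$. Whp the leader has weight at most $k^{4/5}\log k$, and by Markov's inequality the draws after it in its batch total at most $N\log k$.

At the end of that batch, the pool has weight between $N$ and $Ck\log k$, and the leader has $p_i\ge ck^{-1/5}/\log k$. By (8), the distance is at least $k^{1/4}$, so (15) holds with $b=1/8$ and $B=2$. Lemma 8 gives

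$$\limsup_kP\big(T\le e^{(1/6-\gamma)k}\big)\le2/n_*.$$

Let $n_*\to\infty$ and apply Theorem 6. $\square$

These results concern the recursion (1) as it stands. They do not cover fitted covariances, heavier-tailed samplers, or rules that truncate or discount the weights. Condition (2) also excludes the particular integrand in Evans's numerical example. They show that even when the family contains the integrand and the chain supplies an exact start, no guarantee for pooled moment matching that holds for all batch sizes can improve on the cost $e^{k/6+o(k)}$.
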